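# Disk matrices in numerical radius optimization: a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrices that minimize the numerical radius frequently have a disk as their field of values. We determine how frequently, for state feedback applied to a large complex Gaussian system. If the ratio of inputs to states tends to a limit above one third, then with high probability every optimal matrix is a disk matrix. If the limit is below one third, no matrix in the relative interior of the solution set is one. We also find the limiting optimal value, and prove that disk matrices are typical in certain regimes of output feedback and of the proximal map.

## 1 Introduction

Let $\mathbf M^n$ denote the space of $n$-by-$n$ complex matrices. The field of values of $M\in\mathbf M^n$ is the compact convex set
$$W(M)=\{x^*Mx:\|x\|=1\},$$
and the numerical radius $r(M)$ is the largest modulus of its points. Since $\|M^k\|\le 2r(M)^k$, a small radius controls the transient as well as the asymptotic behavior of the system $x_{k+1}=Mx_k$. We call $M$ a *disk matrix* when $W(M)$ is a disk centered at zero.

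Disk matrices form a null set, yet optimization keeps producing them. Lewis and Overton [9] minimized $r(A+BKC)$ over controllers $K$ for random five-dimensional systems, and found disk matrices in up to 90% of nontrivial instances. Han and Lewis [7] saw the same effect for the proximal map, and connected it with a rank property of the underlying semidefinite program. The explanation in these papers, partial smoothness, is local. It shows that disk matrices occur with positive probability, but not whether that probability is large, or what becomes of it as $n$ grows.

Here we answer this question for state feedback ($C=I$) with complex Gaussian data. The probability that all optimal matrices are disk matrices jumps from zero to one as the number of inputs passes $n/3$.

The argument starts from a dual version of the rank property in [7]. This yields an exact formula for the optimal value, as the norm of a block Jacobi operator, in the spirit of Parrott's completion theorem [12]. An outlying eigenvalue of that operator forces every optimal matrix to be a disk matrix. We locate the outlier using a recursion for labelled trees solved by Bouttier, Di Francesco and Guitter [3] (see also [2]).

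The harder task is to exclude an outlier below the threshold. Limiting spectra cannot do this, because an outlier arbitrarily close to the essential spectrum still forces a disk. We combine moments of order $n^{2/3}$, as in Soshnikov's method [13], with an outer-function argument and a theorem of Bao and Cipolloni [1]. The final section treats output feedback and the proximal map.

## 2 The random feedback problem

Given $A\in\mathbf M^n$ and an $n$-by-$m$ matrix $B$ of rank $m$, where $1\le m<n$, consider
$$v=\min\{r(A+BK):K\in\mathbf C^{m\times n}\}.\tag{2.1}$$
The optimal matrices $A+BK$ form a nonempty compact convex set $\mathcal O$. Let $N$ be the compression of $A$ to $\ker B^*$, a space of dimension $d=n-m$. Feedback does not change $N$, so $v\ge r(N)$.

Define $\rho(\mu)=\sqrt{2(1-\mu)}$ for $0\le\mu\le\frac13$. For $\frac13\le\mu\le1$, define $\rho$ parametrically by
$$1-\mu=\frac{s^2(1-2s^2)}{(1-s)^3(1+s)},\qquad \rho(\mu)=\frac1{2\sqrt{(1-s)^3(1+s)}}\qquad(0\le s\le\tfrac12).\tag{2.2}$$
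Here $\mu$ decreases strictly with $s$.

A *Ginibre matrix* of order $n$ has independent centered complex Gaussian entries of variance $1/n$. "With high probability" means with probability tending to one.

**Theorem 2.3 (Threshold for disk matrices).** *Let $A$ be a Ginibre matrix independent of $B$, and suppose $m/n\to\mu$. Then $v\to\rho(\mu)$ in probability, and the following hold with high probability.*

*(i) If $\mu>\frac13$, then every optimal matrix is a disk matrix.*

*(ii) If $\mu<\frac13$, then $v=r(N)$ exactly. For every $M$ in the relative interior of $\mathcal O$, the set $W(M)$ has just one point of modulus $v$, so $M$ is not a disk matrix.*

Part (ii) makes no claim about the relative boundary of $\mathcal O$. We prove the theorem in Sections 3–7, using three known results.

**Theorem 2.4 (Bao and Cipolloni [1, Theorem 1.1]).** *A Ginibre matrix $N$ of order $d$ satisfies, in probability,*
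$$r(N)=\sqrt2+(1+o(1))\frac{(\log d)^{2/3}}{4\sqrt2\,d^{2/3}}.$$

The leading term is from [5], and suffices for part (i).

**Theorem 2.5 (Strong convergence [6, 10]).** *Consider a fixed Hermitian block matrix whose blocks are polynomials in a Ginibre matrix, its adjoint, and a coordinate projection whose normalized trace converges in $(0,1)$. Its extreme eigenvalues converge in probability to the extreme points of the support of its limiting spectral distribution.*

A *gluing* with $k$ edges is a pairing of the sides of a $2k$-gon that has a distinguished root corner. Identifying paired sides orientably gives a graph on a surface of some genus $g$, with $k+1-2g$ vertices. Let $\epsilon_g(k)$ count these gluings, and let $\mathrm{Cat}_k$ be the Catalan number. The recursion of Harer and Zagier [8] says that $b_k(x)=\sum_g\epsilon_g(k)x^g/\mathrm{Cat}_k$ satisfies $b_{k+1}=b_k+\frac14k(k+1)x\,b_{k-1}$, with $b_0=b_1=1$. Hence $b_k\le e^{k^3x/12}$ coefficientwise, so
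$$\epsilon_g(k)\le\binom{2k}{k}\frac{k^{3g-1}}{g!}\qquad(k\ge1).\tag{2.6}$$

## 3 Dual certificates

We write $\langle G,M\rangle=\operatorname{Re}\operatorname{tr}G^*M$ for matrices, and use $\|\cdot\|$ for Euclidean and operator norms. For $w$ on the unit circle $\mathbf T$, put
$$H_M(w)=wM+\bar wM^*.$$
Then $\lambda_{\max}(H_M(w))\le2r(M)$, with equality for all $w$ exactly when $M$ is a disk matrix.

For a square-summable sequence $x=(x_j)_{j\ge0}$ in $\mathbf C^n$, let $\hat x(w)=\sum_jx_jw^j$ and
$$Q_M(x)=2\operatorname{Re}\sum_{j\ge0}x_{j+1}^*Mx_j=\int_{\mathbf T}\hat x^*H_M\hat x\ \le\ 2r(M)\|x\|^2.\tag{3.1}$$
All integrals use normalized arc length.

Call a pair $(G,X)$ *admissible* if
$$G=\sum_i\bar w_i\xi_i\xi_i^*,\qquad X=\sum_i\xi_i\xi_i^*$$
for finitely many $w_i\in\mathbf T$ and $\xi_i\in\mathbf C^n$. The unit ball of the norm dual to $r$ consists of those $G$ that belong to an admissible pair with $\operatorname{tr}X=1$.

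In matrix form, $G=\Xi U\Xi^*$ and $X=\Xi\Xi^*$ with $U$ unitary. Using the pseudoinverse, set $L=GX^\dagger=\Xi U\Xi^\dagger$. Then
$$G=LX,\qquad D:=X-LXL^*=X-GX^\dagger G^*\succeq0.$$
We call $\operatorname{rank}D$ the *defect* of the pair. Up to scaling, $\left[\begin{smallmatrix}X&G\\G^*&X\end{smallmatrix}\right]$ is a dual variable for Mathias's semidefinite program [11], and its rank exceeds that of $X$ by the defect. Positive defect is thus a dual counterpart of the multiplicity property in [7].

We first need a Wold-type decomposition.

**Lemma 3.2.** *Let $(G,X)$ be admissible and $0<\theta<1$. Write $X-\theta^2LXL^*=\sum_iy_iy_i^*$. Then the sequences $x^i=(\theta^jL^jy_i)_{j\ge0}$ satisfy*
$$\sum_i\|x^i\|^2=\operatorname{tr}X,\qquad\sum_iQ_M(x^i)=2\theta\langle G,M\rangle\quad(M\in\mathbf M^n).$$

**Proof.** Since $L^jXL^{*j}\preceq X$, telescoping gives $\sum_{i,j}x^i_j(x^i_j)^*=X$. Taking traces proves the first identity. The second sum equals $2\theta\operatorname{Re}\operatorname{tr}(L^*MX)=2\theta\langle LX,M\rangle$. ∎

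**Theorem 3.3 (Defect and multiplicity).** *Suppose an admissible pair satisfies $\langle G,M\rangle=r(M)\operatorname{tr}X$. Then, for every $w\in\mathbf T$, the kernel of $2r(M)I-H_M(w)$ has dimension at least the defect. In particular, if the defect is positive, then $M$ is a disk matrix.*

**Proof.** The form $E(x)=2r(M)\|x\|^2-Q_M(x)$ is nonnegative, and Lemma 3.2 gives $\sum_iE(x^i)=2(1-\theta)r(M)\operatorname{tr}X$. Take $y$ in the range of $D$, scaled so that $yy^*\preceq D$. We may then choose $y_1=y$ for every $\theta$.

Letting $\theta\uparrow1$ shows that $x=(L^jy)_j$ is square-summable and $E(x)=0$. For almost every $w$, the vector $\hat x(w)$ therefore lies in the kernel and satisfies $(I-wL)\hat x(w)=y$. As $y$ runs through a basis of the range of $D$, these kernel vectors are independent. Continuity of eigenvalues extends the conclusion to every $w$. ∎

## 4 The optimal value

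Return to problem (2.1), with $A$ arbitrary. After a unitary change of basis, the range of $B$ is spanned by the first $m$ coordinate vectors. We identify $\mathbf C^d$ with the span of the others. The feasible matrices are then those whose last $d$ rows form a given matrix $R=[F\ \ N]$.

On $\mathcal H=\mathbf C^n\oplus\mathbf C^d\oplus\mathbf C^d\oplus\cdots$, define self-adjoint operators $J_a$ by
$$\langle x,J_ax\rangle=2\operatorname{Re}\Big(a\,x_1^*Rx_0+\sum_{j\ge1}x_{j+1}^*Nx_j\Big),$$
and put $\Lambda(a)=\|J_a\|$. The spectrum of $J_a$ is symmetric, so $\Lambda(a)$ is its maximum. The function $\Lambda$ is even and convex, and hence nondecreasing for $a\ge0$.

Apart from a zero summand, $J_0$ is the block Toeplitz operator with symbol $H_N$, so $\Lambda(0)=2r(N)$. Since $J_a-J_0$ has finite rank, $\Lambda(a)$ is an eigenvalue whenever it exceeds $2r(N)$.

**Theorem 4.1 (Optimal state feedback).** *The optimal value is $v=\frac12\Lambda(1)$. Furthermore:*

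*(i) If $v>r(N)$, then every optimal matrix is a disk matrix.*

*(ii) If $\Lambda(a)=2r(N)$ for some $a>1$, then $v=r(N)$. For $M$ in the relative interior of $\mathcal O$, every point of $W(M)$ of modulus $v$ then lies in $W(N)$.*

**Proof.** For feasible $M$ and $x\in\mathcal H$ we have $\langle x,J_1x\rangle=Q_M(x)$, so $\Lambda(1)\le2v$ by (3.1).

Conversely, duality provides an admissible pair with $\operatorname{tr}X=1$, $B^*G=0$ and $\langle G,A\rangle=v$. The range of $L=GX^\dagger$ lies in $\mathbf C^d$, so the sequences in Lemma 3.2 lie in $\mathcal H$. Therefore $2\theta v\le\Lambda(1)$ for every $\theta<1$.

(i) Let $x$ be an eigenvector of $J_1$ for the eigenvalue $2v$. For optimal $M$, equality holds in (3.1), so $H_M(w)\hat x(w)=2v\,\hat x(w)$ almost everywhere. A nonzero function in the Hardy space $H^2$ is nonzero almost everywhere. Hence $\lambda_{\max}(H_M(w))=2v$ for almost all $w$, and so for all $w$.

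(ii) Monotonicity gives $v=r(N)$, and we may assume $v>0$. Consider the data $[aF\ \ N]$. The quadratic form of their operator $J_1$ is obtained from that of our $J_a$ by applying a contraction to $x_0$. Thus some matrix $M'$ with last rows $[aF\ \ N]$ has $r(M')\le v$.

With $S=\operatorname{Diag}(a^{-1}I_m,I_d)$, the matrix $M_0=SM'S$ is feasible for the original problem, and $|x^*M_0x|\le v\|Sx\|^2$. It is therefore optimal, and $|x^*M_0x|<v$ for unit vectors $x\notin\mathbf C^d$.

Any relative interior point $M$ of $\mathcal O$ is a convex combination of optimal matrices that gives $M_0$ positive weight. Hence, for unit $x$, the equation $|x^*Mx|=v$ forces $x\in\mathbf C^d$, and then $x^*Mx\in W(N)$. ∎

**Example 4.2 (One uncontrolled coordinate).** If $d=1$, then $J_1$ reduces to a scalar Jacobi matrix with weights $\|R\|,|N|,|N|,\dots$. It has an outlier exactly when $\|F\|>|N|$. For real Gaussian data with $n=5$, this event has probability $5\sqrt2/8\approx0.884$. The corresponding frequency of disk matrices in [9, Table 1], rounded to the nearest 10%, is 90%.

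## 5 Random data and labelled trees

We now take $A$ to be Ginibre. By unitary invariance, $R$ has independent Gaussian entries.

If $\mu=1$, then $\|F\|\to1$ and $\|N\|\to0$. The bounds $\frac12\|F\|\le v\le\frac12\|F\|+\|N\|$ and Theorem 4.1(i) then prove Theorem 2.3.

Henceforth $\mu<1$. **In Sections 5–7 we rescale $R$ to have entries of variance $1/d$.** Thus $N$ is Ginibre, and the original optimal value is $\Lambda(1)/(2\sqrt t)$, where $t=n/d$.

Put $\alpha=a^2$, and consider the moments
$$m_k=\frac1d\,\mathbb E\operatorname{tr}\,(J_a^{2k})_{00},$$
where the subscript selects the block acting on $x_0$.

An *orientation* of a gluing marks one side of each pair as an up-step and the other as a down-step. Starting from zero at the root, it assigns a height to each of the $2k$ corners. Wick's formula gives
$$m_k=\sum d^{-2g}\ \alpha^{\#\{\text{corners at height }0\}}\ t^{\#\{\text{vertices with all corners at height }0\}},\tag{5.1}$$
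summed over oriented gluings with $k$ edges and nonnegative heights. Indeed, the heights record the blocks visited, and each entry of $R$ must pair with a conjugate entry. Each vertex carries one free index. That index has $n$ values if all the corners of the vertex have height zero, and $d$ values otherwise.

Gluings of genus zero are plane trees. Set $t_0=t$, $\alpha_0=\alpha$, and $t_j=\alpha_j=1$ for $j\ge1$. Consider plane trees with root height $j$, whose heights are nonnegative and change by $\pm1$ along edges. Give weight $t_h$ to each vertex of height $h$. The contour of a tree with $k$ edges has $2k+1$ positions; give weight $\alpha_h/z$ to each position of height $h$. Let $u_j(z)$ be the sum, over these trees, of the product of the weights.

The genus zero part $m_k^0$ of (5.1) satisfies $\sum_km^0_kz^{-2k-1}=u_0/\alpha$. Splitting a tree at its first edge gives
$$u_j=\frac{\alpha_j}z\big(t_j+u_j(u_{j-1}+u_{j+1})\big),\qquad u_{-1}=0.\tag{5.2}$$
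A *supersolution* is a nonnegative sequence satisfying (5.2) with "$\ge$". Iterating (5.2) from zero shows that every supersolution dominates $u(z)$.

Without the boundary at height zero, the corresponding series is
$$u_*(z)=\sum_k2^k\,\mathrm{Cat}_k\,z^{-2k-1}.$$
For $z>0$ it converges exactly when $z\ge2\sqrt2$, and its sum is the smaller root of $u(z-2u)=1$.

The product formula and the invariant used next come from [3]; see [2, Section 2]. For $\theta\ge0$, define $z_\theta\ge2\sqrt2$ by $u_*(z_\theta)=(2\cosh2\theta)^{-1/2}$. With $c_y=\cosh y\theta$, the function
$$U(y)=u_*(z_\theta)\,\frac{c_{y-2}\,c_{y+2}}{c_{y-1}\,c_{y+1}}$$
satisfies
$$1/U(y)+U(y-1)+U(y+1)=z_\theta.\tag{5.3}$$
To check this, use the fact that $c_{y-2}c_{y+2}-c_{y-1}c_{y+1}$ does not depend on $y$.

Put $t_\theta=1+U(\frac12)^2$. Substituting $2\cosh\theta=1/s$ gives
$$z_\theta=\frac1{s\sqrt{1-2s^2}},\qquad t_\theta=\frac{(1-s)^3(1+s)}{s^2(1-2s^2)}.\tag{5.4}$$
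Both increase strictly with $\theta$, starting from $2\sqrt2$ and $\frac32$ respectively.

**Lemma 5.5.** *Let $a=1$ and $t=t_\theta$. Then every $u_j(z_\theta)$ is finite, and $u_0(z)=\infty$ for $0<z<z_\theta$.*

**Proof.** Since $U$ is even, the sequence $U(j+\frac12)$ solves (5.2) at $z_\theta$. This proves the first claim.

Suppose $u_0(\tilde z)<\infty$ for some $\tilde z<z_\theta$. By (5.2), all the $u_j(\tilde z)$ are finite and less than $\tilde z$. The first $j$ nonzero coefficients of $u_j$ agree with those of $u_*$. Hence $\tilde z\ge2\sqrt2$, and $u_j(z)\to u_*(z)$ as $j\to\infty$ for every $z>\tilde z$. Fix $z=z_{\theta'}\in(\tilde z,z_\theta)$, so that $0<\theta'<\theta$.

The function
$$\Phi(x,y)=(1+xy)(z-x)(z-y)$$
is symmetric, and is unchanged when $x$ is replaced by $z-1/y-x$. If we redefine $u_{-1}=(t-1)/u_0$, then $1/u_j+u_{j-1}+u_{j+1}=z$ for all $j\ge0$. Thus $\Phi(u_{j-1},u_j)$ is constant, and $u_{-1},u_0<z$. With $q=\sqrt{t-1}<z$, the arithmetic-geometric mean inequality gives
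$$\Phi(u_*,u_*)=\Phi(u_{-1},u_0)\le\Phi(q,q).$$

The same invariance, applied to the explicit solution with parameter $\theta'$, shows that $q'=\sqrt{t_{\theta'}-1}>u_*$ satisfies $\Phi(q',q')=\Phi(u_*,u_*)$.

The derivative of $\Phi(x,x)$ is $2(z-x)(zx-1-2x^2)$. On $(u_*,z)$ this function therefore first strictly increases and then strictly decreases. It follows that $q\le q'$, contradicting $t_\theta>t_{\theta'}$. ∎

**Proof of Theorem 2.3 for $\frac13\le\mu<1$.** Choose $\theta$ with $t_\theta=1/(1-\mu)$. We show that $\Lambda(1)\to z_\theta$ in probability.

Gaussian concentration gives $\Lambda(1)-\mathbb E\Lambda(1)\to0$ in every $L^p$. Also $t\,\mathbb E\Lambda(1)^{2k}\ge m_k\ge m_k^0$. Letting first $n$ and then $k$ tend to infinity, Lemma 5.5 gives $\liminf\mathbb E\Lambda(1)\ge z_\theta$.

For the upper bound, let $J^{(h)}$ be the compression of $J_1$ to blocks $0,\dots,h$. Its limiting moments count trees with heights in $[0,h]$, so they are bounded by the coefficients of $u_0+\dots+u_h$. Lemma 5.5 and Theorem 2.5 give $\|J^{(h)}\|\le z_\theta+o(1)$ for fixed $h$.

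Now localize a sequence $x$ as $(x_j\cos\phi_j)$ and $(x_j\sin\phi_j)$, where $\phi_j=\frac\pi{2h}\min\{j,h\}$. Adding the two quadratic forms multiplies each coupling by $\cos(\phi_{j+1}-\phi_j)$. The second sequence vanishes at $j=0$, so
$$\Lambda(1)\le\max\{\|J^{(h)}\|,\,2r(N)\}+3\|R\|/h^2.$$
Since $2r(N)\to2\sqrt2$, $\|R\|$ is bounded with high probability, and $h$ is arbitrary, we obtain $\Lambda(1)\to z_\theta$.

By (5.4), $z_\theta/(2\sqrt{t_\theta})=\rho(\mu)$. If $\mu>\frac13$, then $z_\theta>2\sqrt2$, and Theorem 4.1(i) applies. ∎

## 6 Moments at the spectral edge

Throughout this section, fix constants $t,a\ge1$ with
$$t<\frac2{a^2}-\frac12,\tag{6.1}$$
and assume only that $n/d\le t$. Formula (5.1) then gives an upper bound for $m_k$. The symbol $\lesssim$ hides constants depending only on $t$ and $a$. Put $k_0=\lfloor d^{2/3}\rfloor$.

**Theorem 6.2 (Edge moments).** *For all large $d$, some integer $k\in[k_0,2k_0]$ satisfies*
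$$\mathbb E\operatorname{tr}(J_a^{2k})_{00}\ \lesssim\ 8^k\,d^{-2/3}\log d.$$

We begin with three estimates for trees. Write $z=2\sqrt2\cosh\sigma$, so that $u_*=e^{-\sigma}/\sqrt2$. The series $\delta_j=\alpha\,\partial u_j/\partial\alpha$ counts trees with a marked contour position of height zero.

**Lemma 6.3.** *There exists $\sigma_0\in(0,1]$ such that, for $0<\sigma\le\sigma_0$ and $j\ge0$,*
$$u_j\le u_*,\qquad\delta_j\lesssim(1+j)^{-3},\qquad u_0''(z)\lesssim1/\sigma.$$

**Proof.** The constant sequence $u_*$ is a supersolution provided $u_*(z/\alpha-u_*)\ge t$. This holds for small $\sigma$, by (6.1).

The function
$$V(y)=\frac{y^2-4}{\sqrt2\,(y^2-1)}$$
satisfies $1/V(y)+V(y-1)+V(y+1)=2\sqrt2$. By (6.1) again, we can fix $y\ge3$ so large that $V(y+j)$ is a supersolution at $2\sqrt2$. Since $u_j$ decreases with $z$, we have $u_j\le V(y+j)$.

Define
$$(\mathcal Lf)_j=t_ju_j^{-2}f_j-f_{j-1}-f_{j+1},\qquad f_{-1}=0.$$
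Let $\Gamma_{ij}$ be the sum, over nearest-neighbor paths from $i$ to $j$ in $\{0,1,\dots\}$, of the product of $u_h^2/t_h$ over the sites visited, counted with multiplicity. The kernel $\Gamma$ is symmetric. By iteration, $f\ge0$ and $\mathcal Lf\ge b\ge0$ imply $\Gamma b\le f$.

Put $\beta_j=-u_j'$. Differentiating $t_j/u_j+u_{j-1}+u_{j+1}=z/\alpha_j$ gives
$$\delta_j=\frac z\alpha\Gamma_{j0},\qquad\beta_j=\sum_i\frac{\Gamma_{ji}}{\alpha_i},\qquad u_0''=\sum_j\Gamma_{0j}\frac{2t_j\beta_j^2}{u_j^3}.$$
These are identities of formal series in $1/z$, for which $\Gamma$ inverts $\mathcal L$. Every summand has nonnegative coefficients, since $\Gamma_{0j}/u_j^2$ and $\beta_j/u_j$ do. The identities therefore also hold numerically.

We use three test sequences.

- Take $f_j=V'(y+j)$, which is positive, decreasing, and of order $(1+j)^{-3}$. Differentiating the equation for $V$ gives $(\mathcal Lf)_j\ge0$ for $j\ge1$. Also $(\mathcal Lf)_0\ge2f_0-f_1\ge f_0$. Hence $\Gamma_{j0}\lesssim(1+j)^{-3}$, which bounds $\delta_j$.
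- Take $f_j=(y+j)^2$. Since $V(x)^{-2}\ge2+12/x^2$, we have $\mathcal Lf\ge1$. Hence $\beta_j\le(y+j)^2$.
- Take $f_j=1$. Then $\mathcal Lf\ge2e^{2\sigma}-2\ge4\sigma$. Hence $\beta_j\le1/(4\sigma)$.

Finally $u_j\ge1/z$, so
$$u_0''\lesssim\sum_j(1+j)^{-3}\min\{(1+j)^4,\sigma^{-2}\}\lesssim1/\sigma.\qquad∎$$

**Proof of Theorem 6.2.** Since $d\,k_0^{-5/2}\lesssim d^{-2/3}$, it suffices to prove
$$\sum_{k=k_0}^{2k_0}8^{-k}m_k\lesssim k_0^{-3/2}\log d.\tag{6.4}$$

*Genus zero.* The bound on $u_0''$ at $\sigma=k_0^{-1/2}$ shows that trees contribute $O(k_0^{-2}k_0^{1/2})$ to this sum.

*Reduction to cores.* For positive genus we use the standard pruning decomposition (see [4]). Repeatedly deleting leaves reduces a gluing to its *core* $\mathfrak c$, a gluing of the same genus with no vertex of degree one. If the core has $\ell$ edges, we recover the original by inserting a plane tree in each of its $2\ell$ corners. The original root is a marked contour position in one of these trees, and we root the core at that corner.

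This decomposition is a bijection. By Lagrange inversion, there are $\binom{2k}{k-\ell}$ ways to choose the trees and the mark so as to reach $k$ edges. If $\kappa_g(\ell)$ counts cores of genus $g$ with $\ell$ edges, then
$$\epsilon_g(k)=\sum_\ell\kappa_g(\ell)\binom{2k}{k-\ell}.\tag{6.5}$$

Orient $\mathfrak c$ uniformly at random, and let $S_c$ be the height of corner $c$ relative to the root. Define
$$\psi(\mathfrak c)=\sum_{j\ge0}(1+j)^{-3}\,\mathbb P(j+S_c\ge0\text{ for all }c).$$
Let $d^{-2g}m_k(\mathfrak c)$ be the part of (5.1) coming from gluings with core $\mathfrak c$.

The weight of a core vertex is at most the product of the root weights of the trees inserted there. The marked tree contributes some $\delta_j$, and each other tree contributes at most $u_*$. Summing over the $2^\ell$ orientations, Lemma 6.3 gives
$$\sum_km_k(\mathfrak c)z^{-2k}\lesssim2^\ell u_*^{2\ell-1}\psi(\mathfrak c)\lesssim e^{-2\ell\sigma}\psi(\mathfrak c).$$
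For $\ell\le2k_0$, take $\sigma=\sigma_0\ell/(2k_0)$ and use $(\cosh\sigma)^{4k_0}\le e^{2k_0\sigma^2}$. We obtain
$$\sum_{k\le2k_0}8^{-k}m_k(\mathfrak c)\lesssim e^{-\sigma_0\ell^2/(2k_0)}\,\psi(\mathfrak c).\tag{6.6}$$

*Averaging over the root.* The vertex degrees of a core satisfy $\sum(\deg-2)=4g-2$. Hence at least one corner, and at most $12g$ corners, belong to vertices of degree three or more. These corners cut the polygon into at most $12g$ arcs. Each arc runs once along a chain of degree-two vertices. Its sides thus belong to distinct edges, and their steps are independent.

Suppose the root lies $i$ steps along an arc of length $\lambda\le\ell$, where $0\le i<\lambda$. Moving backward and forward from the root, we see independent simple random walks of lengths $i$ and $\lambda-i$. By the reflection principle, a walk of length $h$ stays at or above $-j$ with probability $O((1+j)/\sqrt{1+h})$. Using this for $j\le\ell$, and the trivial bound for $j>\ell$, gives
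$$\psi(\mathfrak c)\lesssim\frac{\log d}{\sqrt{(1+i)(1+\lambda-i)}}.$$
The sum of this bound over $i$ is $O(\log d)$. Rotating the polygon permutes the cores with given $g$ and $\ell$. Averaging over the $2\ell$ rotations therefore shows that these cores satisfy
$$\sum_{\mathfrak c}\psi(\mathfrak c)\lesssim\frac{g\log d}{\ell}\,\kappa_g(\ell).\tag{6.7}$$

*Counting cores.* Fix an integer $b\ge32/\sigma_0$. For a power of two $P\le4k_0$, apply (6.5) with $k=b\min\{P^2,k_0\}$. Then $P\le k/2$, so for $\ell\le P$,
$$\binom{2k}{k-\ell}\ge\Big(1-\frac Pk\Big)^P\binom{2k}k\ge e^{-2P^2/k}\binom{2k}k.$$
With (2.6), this gives
$$\sum_{\ell\le P}\kappa_g(\ell)\le\frac{k^{3g-1}}{g!}e^{2P^2/k}\lesssim\frac{(bk_0)^{3g-3}}{g!}\,P^4e^{2P^2/(bk_0)}.$$

Group the cores according to $P/2<\ell\le P$. By (6.6) and (6.7), genus $g$ contributes to (6.4) at most a constant times
$$d^{-2g}\,g\log d\ \frac{(bk_0)^{3g-3}}{g!}\sum_PP^3e^{-\sigma_0P^2/(16k_0)}\ \lesssim\ \frac{g\,b^{3g}}{g!}\,k_0^{-3/2}\log d.$$
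Here we used $k_0^3\le d^2$, and the fact that the sum over powers of two is $O(k_0^{3/2})$. Summing over $g\ge1$ proves (6.4). ∎

## 7 Below the threshold

Moments detect an outlier only if its eigenvector has enough weight in the block $x_0$. The next two lemmas show that a slight increase in the coupling $a$ makes any outlier detectable. Put
$$\zeta=2r(N),\qquad\varepsilon=d^{-2/3},\qquad\gamma(w)=\zeta-\lambda_{\max}(H_N(w)),\qquad\Theta=\int_{\mathbf T}\log\Big(1+\frac\varepsilon\gamma\Big).$$

**Lemma 7.1.** *If $\Lambda(a)\le\zeta+\varepsilon$ and $0<\tilde a^2\le a^2e^{-\Theta}\zeta/(\zeta+\varepsilon)$, then $\Lambda(\tilde a)=\zeta$.*

**Proof.** Let $z>0$. Minimizing $z\|x\|^2-\langle x,J_ax\rangle$ over $x_0$ shows that $\Lambda(a)\le z$ if and only if
$$\frac{a^2}z\|R^*f(0)\|^2\le\int_{\mathbf T}f^*(zI-H_N)f\qquad\text{for all }f\in H^2(\mathbf C^d).\tag{7.2}$$

Since $\Theta<\infty$, there is an outer function $\phi$ with $|\phi|^2=\gamma/(\gamma+\varepsilon)$ on $\mathbf T$ and $|\phi(0)|^2=e^{-\Theta}$. All eigenvalues of $\zeta I-H_N$ are at least $\gamma$, so
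$$|\phi|^2\big((\zeta+\varepsilon)I-H_N\big)\preceq\zeta I-H_N.$$
Apply (7.2) to $\phi f$, with $z=\zeta+\varepsilon$. The result implies (7.2) for $f$, with $\tilde a$ and $\zeta$ in place of $a$ and $z$. ∎

Let $\eta=\frac18\varepsilon(\log d)^{2/3}$. By Theorem 2.4, the event
$$\mathcal E=\{2\sqrt2+2\eta\le\zeta\le3\}$$
has high probability. Below, $c$ denotes a positive absolute constant.

**Lemma 7.3.** *We have $\Theta\to0$ in probability.*

**Proof.** Fix $w$. The matrices $H_N(w)$ and $H_N(iw)$ are independent scaled GUE matrices. Let $\lambda$ be the largest eigenvalue of the first, with unit eigenvector $x$. By Wick's formula and (2.6),
$$\mathbb E\operatorname{tr}H_N(w)^{2k_0}=d\,2^{k_0}\sum_g\epsilon_g(k_0)d^{-2g}=O(8^{k_0}).$$
Hence
$$\mathbb P(\lambda>2\sqrt2+\eta)=O\big(e^{-c(\log d)^{2/3}}\big).$$

The variable $y=x^*H_N(iw)x$ is centered Gaussian with variance $2/d$, and is independent of $\lambda$. We have $\lambda^2+y^2=4|x^*Nx|^2\le\zeta^2$, so $\gamma(w)\ge y^2/6$ on $\mathcal E$. If in addition $\lambda\le2\sqrt2+\eta$, then $\gamma(w)\ge\eta$. Therefore
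$$\mathbb E\Big[1_{\mathcal E}\log\Big(1+\frac\varepsilon{\gamma(w)}\Big)\Big]\le\frac\varepsilon\eta+\mathbb P(\lambda>2\sqrt2+\eta)\ \mathbb E\log\Big(1+\frac{6\varepsilon}{y^2}\Big).$$
The last expectation is $O(\log d)$, so the right side tends to zero, uniformly in $w$. Integrating over $w$ completes the proof. ∎

**Proof of Theorem 2.3 for $\mu<\frac13$.** Since $1/(1-\mu)<\frac32$, we can choose $t>1/(1-\mu)$ and $a>\tilde a>1$ satisfying (6.1). Let $k$ be as in Theorem 6.2.

Suppose that $\mathcal E$ holds and $\Lambda:=\Lambda(a)>\zeta+\varepsilon$. Let $x$ be a corresponding unit eigenvector. Since $\Lambda x_0=aR^*x_1$,
$$\zeta\ge\langle x,J_0x\rangle=\Lambda\,(1-2\|x_0\|^2).$$
Thus $\|x_0\|^2\ge\varepsilon/8$, and
$$\operatorname{tr}(J_a^{2k})_{00}\ge\Lambda^{2k}\|x_0\|^2\ge\tfrac18\,8^kd^{-2/3}e^{c(\log d)^{2/3}}.$$
By Theorem 6.2 and Markov's inequality, this has probability $O(e^{-c(\log d)^{2/3}}\log d)$, which tends to zero.

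So $\Lambda(a)\le\zeta+\varepsilon$ with high probability. Lemmas 7.1 and 7.3 now give $\Lambda(\tilde a)=2r(N)$ with high probability, and Theorem 4.1(ii) applies. Undoing the rescaling, we also obtain $v\to\sqrt{2(1-\mu)}$.

It remains to see that $W(N)$ almost surely has only one point of maximal modulus. Each such point $\xi=x^*Nx$ gives a subgradient $(\xi/|\xi|)xx^*$ of $r$ at $N$, with trace $\xi/|\xi|$. The convex function $r$ is differentiable almost everywhere, so $\xi$ is almost surely unique. ∎

**Question 7.4.** Does the same threshold hold for real Gaussian data?

## 8 Output feedback and the proximal map

The defect also detects disk matrices in problems where we have no formula for the optimal value. Consider first the minimization of $r(A+BKC)$, where $C$ has $p<n$ rows.

**Theorem 8.1 (Output feedback).** *Suppose $\ker B^*\cap\ker C=\{0\}$. If the optimal value exceeds the numerical radius of the compression of $A$ to $\ker B^*+\ker C$, then every optimal matrix is a disk matrix.*

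**Proof.** Duality gives an admissible pair with $\operatorname{tr}X=1$, $B^*GC^*=0$, and $\langle G,A\rangle$ equal to the optimal value. By Theorem 3.3, it suffices to show that the defect is positive.

If the defect is zero, then $X=GX^\dagger G^*$. Hence $G=VG_0V^*$, where $V$ is an isometry onto the range of $X$ and $G_0$ is invertible. From $(B^*V)G_0(CV)^*=0$ we deduce
$$\operatorname{rank}B^*V+\operatorname{rank}CV\le\operatorname{rank}X.$$
The range of $X$ therefore meets the two kernels in subspaces whose dimensions sum to at least $\operatorname{rank}X$. So it lies in $\ker B^*+\ker C$, as do all the vectors $\xi_i$. Then $\langle G,A\rangle$ is at most the radius of the compression, a contradiction. ∎

**Corollary 8.2.** *Let $A,B,C$ be independent complex Gaussian matrices, with $A$ Ginibre, $m/n\to\mu$ and $p/n\to\nu$. If*
$$2(2-\mu-\nu)<\rho(\min\{\mu,\nu\})^2,$$
*then with high probability every optimal matrix is a disk matrix. The inequality holds whenever $\mu,\nu\ge\frac78$.*

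**Proof.** Since $\rho\le\sqrt2$, the inequality forces $\mu+\nu>1$. For large $n$, the kernels thus intersect trivially almost surely. The radius of the compression tends to $\sqrt{2(2-\mu-\nu)}$. The optimal value is at least the state feedback value for each of $(A,B)$ and $(A^*,C^*)$, so Theorems 2.3 and 8.1 apply.

For the last claim, it suffices that $\rho(\mu)^2>4(1-\mu)$ when $\mu\ge\frac78$. For $\mu<1$ this says $z_\theta>4$, and (5.4) gives $t_\theta<8$ when $z_\theta=4$. ∎

We end with the proximal map studied in [7], which for $\lambda>0$ is
$$\operatorname{prox}_\lambda(Y)=\operatorname{argmin}\{r(M)+\lambda\|M-Y\|_F^2:M\in\mathbf M^n\}.$$
As $\lambda$ varies, the output radius takes every value strictly between $0$ and $r(Y)$. Normalizing $Y$, as in [7], only rescales and reparametrizes this path.

The disk matrices computed in [7] always had $\lambda_{\max}(H_M(w))$ simple. In high dimensions, on an initial part of the path, the outputs are all disk matrices but this simplicity fails.

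**Theorem 8.3 (Proximal outputs).** *Let $Y$ be Ginibre of order $n$. With high probability, every output $M=\operatorname{prox}_\lambda(Y)$ with $0<r(M)\le r(Y)/150$ is a disk matrix, and $\lambda_{\max}(H_M(w))$ has multiplicity at least $n/150$ for every $w\in\mathbf T$.*

**Proof.** For any square matrix $Z$, put $\widetilde Z=\left[\begin{smallmatrix}Z^*\\Z\end{smallmatrix}\right]$. Then
$$\widetilde Z^*\widetilde Z=\tfrac12\big(H_Z(1)^2+H_Z(i)^2\big).$$
For $Z=Y$, the limiting spectral law of this matrix is free Poisson with rate two, supported on $[(\sqrt2-1)^2,(\sqrt2+1)^2]$. By Theorems 2.4 and 2.5 and the quarter-circle law, the following hold with high probability:

- $r(Y)\le1.5$;
- the singular values of $\widetilde Y$ lie in $[0.41,2.42]$;
- at least $n/150$ singular values of $Y$ are at most $0.011$.

On this event, $\|M\|\le\|\widetilde M\|\le2r(M)\le0.02$. Put $G=Y-M$. The singular values of $\widetilde G$ lie in $[0.39,2.44]$, and $G$ has at least $n/150$ singular values that are at most $0.031$.

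Optimality gives an admissible pair $(G,X)$ with $\langle G,M\rangle=r(M)\operatorname{tr}X$. Hence $H_M(w_i)\xi_i=2r(M)\xi_i$ for each $i$. Multiplying by $\xi_i^*$ and summing gives
$$2r(M)X=MG^*+M^*G=\widetilde M^*\widetilde G,$$
so $\|X\|\le2.44$.

The factorization $G=\Xi U\Xi^*$ shows that both $GG^*$ and $G^*G$ are at most $\|X\|X$. Therefore $X\succeq\tau I$, where $\tau=0.39^2/4.88>0.031$. For $y\in\ker D$,
$$\tau\|y\|^2\le y^*Xy=y^*GX^{-1}G^*y\le\|G^*y\|^2/\tau.$$
Thus at most $\operatorname{rank}D$ singular values of $G$ are less than $\tau$. The defect is therefore at least $n/150$, and Theorem 3.3 completes the proof. ∎

**Question 8.4.** Does the proximal map also have a sharp threshold, in terms of the ratio $r(M)/r(Y)$? In particular, Theorem 8.3 does not settle the limit in which $\|Y\|_F=1$ and $\lambda$ stays fixed.
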